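# The Complexity of Reaching a Prescribed Basis by Admissible Pivots in LP and LCP

Claude

*Autonomous unpublished manuscript*

Call a basis of an LP (linear program) *reachable* from another if some sequence of admissible pivots leads to it. Fukuda, Lüthi and Namiki showed that the optimal basis $B^*$ of a solvable, fully nondegenerate LP is reachable from every basis $B$ in $|B^*\setminus B|$ pivots. We prove that for other prescribed targets, reachability is PSPACE-complete and a shortest sequence can be exponentially long. This holds for fully nondegenerate network LPs in which the target is the only nonoptimal feasible basis. It also holds for primal nondegenerate network LPs in which the target is one of exactly two optimal bases. In both cases the target is two unrestricted pivots from the start. The results carry over to LCPs (linear complementarity problems) with skew-symmetric matrices.

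*Key words:* Admissible pivots, criss-cross methods, network flows, PSPACE-completeness.

## 1. INTRODUCTION

Consider an LP in equality form:

$$\text{maximize } c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge 0,$$

where the data are rational and $A$ has full row rank. An admissible pivot repairs one violated primal or dual sign condition, without a ratio test. The primal and dual simplex methods use only such pivots, and so does the criss-cross method (Terlaky, 1987; Wang, 1987).

Fukuda, Lüthi and Namiki (1997) proved that if an LP has an optimal basis $B^*$ and is both primal and dual nondegenerate, then $|B^*\setminus B|$ admissible pivots lead from any basis $B$ to $B^*$. Their Question 4 asks for the length of a shortest admissible sequence to a *fixed* optimal basis of an arbitrary LP. They set this general question aside after finding an LP with two optimal bases, one of which cannot be reached. Their example leaves two matters open.

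*Question 1:* If a prescribed optimal basis is reachable, is it reachable in polynomially many admissible pivots?

*Question 2:* How hard is it to decide whether it is reachable?

Later positive results leave the choice of the final basis free. Fukuda and Terlaky (2000) showed, without nondegeneracy assumptions, that linearly many admissible pivots reach *some* optimal basis of a solvable LP. Sanità (2026) proves a linear bound of the same kind for degenerate simplex pivots at an optimal vertex, and again gives an example in which the final basis cannot be prescribed.

One might expect degeneracy to be the only source of difficulty. In a fully nondegenerate LP, exactly one of any pivot and its reverse is admissible. Thus every edge of the graph of bases can be used in one direction, and all directed distances to the optimum are as small as possible.

*Question 3:* In a fully nondegenerate LP, are the finite distances to the other bases polynomially bounded?

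We answer Questions 1 and 3 negatively, and show that both reachability problems are PSPACE-complete. The instances are uncapacitated minimum cost flow problems whose optimal solutions are evident.

The closest hardness results we know concern different problems. Adler, Papadimitriou and Rubinstein (2014) and Fearnley and Savani (2015) proved PSPACE-completeness of predicting the path of a specified simplex rule. Disser and Skutella (2019) obtained NP-hardness results of this kind for the network simplex method. Black and Steiner (2026) showed that finding a shortest simplex path on a simple polytope is NP-hard. Gärtner and Thomas (2015) proved PSPACE-completeness of reachability in unique sink orientations given by Boolean circuits, which need not come from an LP. Our lower bound has to hold for every admissible sequence in an explicitly given LP, with both primal and dual infeasibility allowed.

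Section 2 gives the definitions and states the results. Section 3 contains the construction and the proofs of the LP theorems.

## 2. MAIN RESULTS

### 2.1. Notation

We identify a basis $B$ with its set of variables, and denote the set of nonbasic variables by $N$. The *dictionary* of $B$ is

$$x_r=d_{rg}+\sum_{s\in N}d_{rs}x_s\quad(r\in B),\qquad c^Tx=d_{fg}+\sum_{s\in N}d_{fs}x_s .$$

The basis is *feasible* if $d_{rg}\ge0$ for all $r\in B$, and *optimal* if in addition $d_{fs}\le0$ for all $s\in N$. The LP is *nondegenerate* if no basic value $d_{rg}$ vanishes at any basis, feasible or not. It is *fully nondegenerate* if, moreover, no reduced cost $d_{fs}$ vanishes at any basis.

A pivot in which $r$ leaves and $s$ enters is *admissible* if

$$\text{(I)}\quad d_{rg}<0\ \text{ and }\ d_{rs}>0,\qquad\text{or}\qquad \text{(II)}\quad d_{fs}>0\ \text{ and }\ d_{rs}<0 .$$

Let $\delta(B,B^*)$ be the least number of admissible pivots leading from $B$ to $B^*$, with value $\infty$ if there is no such sequence. We write $C+v$ and $C-v$ for the addition and deletion of one element.

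A *network LP* is an LP in which, after some equations are multiplied by $-1$, each column of $A$ has at most one $+1$, at most one $-1$, and no other nonzero entry. Such a matrix is totally unimodular.

### 2.2. Linear programming case

Our first theorem answers Question 3.

**Theorem 1.** Consider instances consisting of a fully nondegenerate network LP with exactly two feasible bases, one optimal basis and one nonoptimal basis $B^*$, together with a basis $B$ such that $|B^*\setminus B|=2$.

(a) Deciding whether $\delta(B,B^*)<\infty$ is PSPACE-complete, even for these instances.

(b) For every $n$ there is such an instance, with $O(n)$ variables and $O(n)$ bits per coefficient, for which $2^n\le\delta(B,B^*)<\infty$.

A change in a single cost coefficient gives the answers to Questions 1 and 2.

**Theorem 2.** Statements (a) and (b) also hold for instances consisting of a nondegenerate network LP with exactly two optimal bases, one of these bases $B^*$, and a basis $B$ such that $|B^*\setminus B|=2$.

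An LP with $O(n)$ variables has $2^{O(n)}$ bases, so the bound in (b) is best possible up to a constant factor in the exponent. We shall derive both theorems from one simulation result, Theorem 9.

### 2.3. LCP case

In the dictionary of a complementary basis of an LCP, let $\bar r$ denote the complement of the basic variable $r$. Fukuda *et al.* (1997) define two *admissible transformations* at a row $r$ with $d_{rg}<0$. The first is the pivot on $(r,\bar r)$ when $d_{r\bar r}>0$. The second is the pair of pivots on $(r,\bar s)$ and $(s,\bar r)$ when $d_{r\bar r}=0$, $d_{r\bar s}>0$ and $d_{s\bar r}<0$. Their short sequence theorem covers feasible nondegenerate LCPs with sufficient matrices, and in particular with skew-symmetric matrices.

**Corollary 3.** For LCPs with skew-symmetric matrices, reachability of a prescribed complementary basis by admissible transformations is PSPACE-complete, and a shortest sequence can have length exponential in the dimension. This holds for nondegenerate LCPs. It also holds, with degeneracy allowed, when the target is one of exactly two feasible bases.

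*Proof.* Take an LP dictionary $x_B=p+Dx_N$ with reduced cost vector $q$, and form the LCP

$$x_B=p+Dx_N,\qquad z_N=-q-D^Tz_B,$$

where $x_i$ and $z_i$ are complementary. Its matrix is skew-symmetric. The two groups of equations share no variable. Hence the complementary bases correspond to the LP bases, and all their dictionaries have the displayed form.

All entries $d_{r\bar r}$ vanish, so only the second transformation occurs. At an $x$-row it is exactly an LP pivot of type I, and at a $z$-row it is exactly one of type II. Feasible LCP bases correspond to optimal LP bases, and the LCP is nondegenerate if the LP is fully nondegenerate. The lower bounds now follow from Theorems 1 and 2. Membership in PSPACE is proved as in the LP case. ∎

## 3. SIMULATION OF PETRI NETS

The bases of our LP will be rooted forests in a graph, and small subtrees will play the role of the tokens of a Petri net. Pivots of type I move tokens and join two tokens into one. Pivots of type II can split a token at designated edges. The main work is to show that the remaining admissible pivots can only rearrange a token locally or destroy it.

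### 3.1. Nets

A *net* has finitely many *places* and *transitions*. Each transition $\tau$ has a set $I(\tau)$ of one or two input places, and a set $O(\tau)$ of two output places disjoint from $I(\tau)$. A *marking* is a set $M$ of places. The transition $\tau$ is *enabled* at $M$ if $I(\tau)\subseteq M$, and *firing* it produces $(M\setminus I(\tau))\cup O(\tau)$.

Two different places $p_0$ and $p^*$ are specified. A marking is *reachable* if it is obtained from $\{p_0\}$ by firings. Let $\lambda$ be the least number of firings that produce a marking containing $p^*$, possibly $\infty$. We call the net *proper* if:

(N1) whenever $\tau$ is enabled at a reachable marking $M$, we have $O(\tau)\cap M=\emptyset$;

(N2) the digraph with an arc from the input to each output of every one-input transition is acyclic.

The next lemma uses the classical simulation of linear bounded automata by Petri nets (Jones, Landweber and Lien, 1977). We include the proof to verify our conditions.

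**Lemma 4.** Deciding whether $\lambda<\infty$ is PSPACE-hard for proper nets. For every $n$ there is a proper net with $O(n)$ places and transitions and $2^n\le\lambda<\infty$.

*Proof.* Fix a deterministic Turing machine that works within the $n$ cells of its input $\sigma_1\cdots\sigma_n$, end markers included. We may assume that the head moves at every step, and that the machine starts and accepts at cell 1. We may also assume that each step changes the scanned symbol, by giving each symbol an extra bit that is flipped at every visit.

Use a place $(q,i)$ for state $q$ with the head at cell $i$, and a place $[i,\sigma]$ for symbol $\sigma$ in cell $i$. Each machine instruction gives transitions

$$\{(q,i),[i,\sigma]\}\longrightarrow\{(q',i\pm1),[i,\sigma']\}.$$

Add places $p_0,\dots,p_{n-1}$, put $p_n=(q_{\rm start},1)$, and add the transitions $\{p_{i-1}\}\to\{p_i,[i,\sigma_i]\}$ for $1\le i\le n$. Let $p^*=(q_{\rm accept},1)$.

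The first $n$ firings write the input, and each later firing performs one machine step. After the input is written, exactly one state place and one place for each cell are marked. Conditions (N1) and (N2) follow. Moreover, $\lambda$ is finite exactly when the machine accepts, and is then at least its running time.

For the first assertion, take a machine whose language is PSPACE-complete; one exists by padding. For the second, take a machine that counts through all $n$-bit strings and then accepts. ∎

### 3.2. The LP of a net

Fix a proper net. We construct an oriented graph $G=(V,E)$, writing $uv$ for an edge and $u\to v$ for its orientation.

For each place $p$, take a directed path, its *spine*, with a distinguished arc $u_p\to v_p$. Attach *legs* to distinct spine vertices as follows. Each leg is a directed path of two or three new vertices.

- For each $\tau$ with $p\in O(\tau)$, attach a leg by an arc from its last vertex to a spine vertex before $u_p$. The first vertex of this leg is an *entry* of $\tau$.
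- For each $\tau$ with $p\in I(\tau)$, attach a leg by an arc from a spine vertex after $v_p$ to its first vertex. The last vertex of this leg is an *exit* of $\tau$.

The spine and its legs form the *zone* $Z_p$.

For each transition $\tau$, add a *stem* $\alpha_\tau\to\beta_\tau\to\gamma_\tau$ of three new vertices. Name the entries of $\tau$ as $P_\tau,Q_\tau$, and add the arcs $\gamma_\tau\to P_\tau$ and $P_\tau\to Q_\tau$. The edges $P_\tau Q_\tau$ are *heavy*, and all other edges are *light*. Join $\alpha_\tau$ to each exit of $\tau$ by a *gate edge*. It is directed towards $\alpha_\tau$ if $\tau$ has one input, and away from $\alpha_\tau$ if $\tau$ has two inputs. The stem and the legs of $\tau$ form its *body*. See Fig. 1.

```
 ... → o → a
           ↑
           α → β → γ → P → o → ...
           ↓           ⇓
 ... → o → a'          Q → o → ...
```

Fig. 1. The body of a two-input transition, with exits $a,a'$ and heavy edge $PQ$.

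We make $G$ bipartite as follows. Two-colour each spine, and each tree formed by a stem with its exits and entries. Then give each leg the length, two or three, that agrees with these colours. The graph has maximum degree three, and its size can be taken linear in that of the net. Bodies of different transitions are disjoint and nonadjacent.

The orientation is acyclic. Indeed, $\alpha_\tau$ is a source for every two-input transition, and cycles through one-input transitions are excluded by (N2). Number the vertices in a topological order, and put $b_v=1+2^{-i}$ for the $i$th vertex. Number the edges with the gate edges last. Give the $i$th edge the cost $w_e=1+2^{-i}$ if it is light, and $w_e=4+2^{-i}$ if it is heavy. Then

$$1<b_v<2,\qquad b_u>b_v\ \text{ whenever } u\to v, \tag{1}$$

$$1<w_e<2\ \text{ for light } e,\qquad w_e>4\ \text{ for heavy } e, \tag{2}$$

$$\text{the gate edge is the cheaper of the two edges at each exit.} \tag{3}$$

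Put $u^*=u_{p^*}$ and $\varepsilon_0=2^{-|E|-1}$. For $\varepsilon\in\{0,\varepsilon_0\}$, define $\mathrm{LP}(\varepsilon)$ by

$$\begin{aligned}
\text{maximize}\quad & -\sum_{e\in E}w_ey_e-\varepsilon s'\\
\text{subject to}\quad & s_v-\sum_{e\ni v}y_e=b_v \qquad (v\in V-u^*),\\
& s_{u^*}+s'-\sum_{e\ni u^*}y_e=b_{u^*},\\
& y\ge0,\quad s\ge0,\quad s'\ge0 .
\end{aligned}$$

Negating the equations of one colour class gives the incidence matrix of a digraph, with the row of one extra node omitted. The variables $s_v$ and $s'$ are the arcs at the extra node. Thus this is a network LP, and its bases are spanning trees of that digraph (see Chvátal, 1983).

Equivalently, a basis is a spanning forest of $G$ with one *root* in each component. The basic variables are the $y_e$ of the forest edges and the $s_v$ of the roots. If $u^*$ is a root, either $s_{u^*}$ or $s'$ may be used. Define

$$B^\circ=\{s_v:v\in V\},\qquad B^*=B^\circ-s_{u^*}+s',\qquad B_0=B^\circ-s_{u_{p_0}}+y_{u_{p_0}v_{p_0}} .$$

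Note that $|B^*\setminus B_0|=2$.

**Lemma 5.** Both LPs are nondegenerate, and their only feasible bases are $B^\circ$ and $B^*$. In $\mathrm{LP}(0)$ both bases are optimal. The problem $\mathrm{LP}(\varepsilon_0)$ is fully nondegenerate, and only $B^\circ$ is optimal in it.

*Proof.* By total unimodularity, each basic value is a nonempty signed sum of distinct numbers $b_v$. Each reduced cost is a signed sum of the costs on a circuit of columns. Every circuit contains some $y_e$ or $s'$, since the columns of the $s_v$ are independent. A nonempty signed sum of fractions whose reduced denominators are distinct powers of two cannot vanish. This proves both nondegeneracy statements.

A forest with an edge has a nonroot vertex $\ell$ of degree one, and the edge at $\ell$ has value $-b_\ell<0$. Hence only $B^\circ$ and $B^*$ are feasible. At $B^\circ$ the reduced costs are $-w_e$ and $-\varepsilon$. At $B^*$ the variable $s_{u^*}$ has reduced cost $\varepsilon$, and for $\varepsilon=0$ the others are again $-w_e$. ∎

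### 3.3. Tokens

In Sections 3.3 and 3.4 we delete the variable $s'$, so that bases are exactly the rooted spanning forests of $G$.

Call a basis *shallow* if every vertex has depth at most two in its tree. A *token* of a shallow basis is a triple $(C,u,v)$, where $v$ is a root, $u$ is a child of $v$, and $C$ is the set of children of $u$. We call $u$ the *centre* and the members of $C$ the *leaves*. The vertices of the token are those of $C+u+v$, and its edges are the forest edges at $u$. A vertex that belongs to no token is *free*; it is an isolated root.

A token has *type* $\tau$ if at least one of the following holds:

- its centre lies on the stem of $\tau$;
- $\alpha_\tau$ is one of its leaves;
- $P_\tau Q_\tau$ is one of its edges.

Its centre is then a stem vertex, an exit or an entry of $\tau$. Hence $\tau$ is unique, and the token lies in the body of $\tau$. Every other token has its centre in a zone $Z_p$, and is said to have the *place type* $p$. The *claim* of a token is $I(\tau)$ if its type is $\tau$, and $\{p\}$ if its type is $p$.

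Let $M$ be a reachable marking. A basis is *tame for* $M$ if it is shallow and the claims of its tokens are pairwise disjoint subsets of $M$. The next lemma shows that tokens of a tame basis meet only in the intended ways.

**Lemma 6.** The following statements hold for a tame basis.

(a) If two tokens share a vertex, it is $\alpha_\tau$ for a two-input transition $\tau$. It is the root of both tokens, and their centres are the exits of $\tau$.

(b) Every nonbasic edge has a free end, with two possible exceptions:

(i) a heavy edge whose ends lie in tokens of place types;

(ii) a gate edge of a two-input transition $\tau$, where $\alpha_\tau$ is the root of exactly one token, centred at the other exit.

*Proof.* Since $G$ has no triangle, no nonbasic edge joins two vertices of one token. It therefore suffices to consider different tokens $K,K'$ with equal or adjacent vertices.

Suppose that $K$ has type $\tau$. Then $\tau$ is enabled at $M$. By (N1) and the disjointness of claims, $K'$ claims no place of $I(\tau)\cup O(\tau)$. So $K'$ lies either in the body of another transition, or in a zone $Z_p$ with $p\notin I(\tau)\cup O(\tau)$ and the stems adjacent to that zone. Neither set meets the body of $\tau$ or is adjacent to it. This is a contradiction.

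Thus $K,K'$ have different place types $p,q$. A vertex of $K$ outside $Z_p$ is either its root $\alpha_\tau$, with $p\in I(\tau)$, or a vertex $\gamma_\tau$, with $P_\tau\in Z_p$. The same holds for $K'$ and $Z_q$. If $\gamma_\tau$ belongs to one token, neither it nor its neighbours belong to the other. The remaining possibilities are a common root $\alpha_\tau$, a gate edge from the root $\alpha_\tau$ of one token to an exit in the other, and an edge between $Z_p$ and $Z_q$. An edge between two zones is heavy. This proves both statements. ∎

### 3.4. Admissible pivots at a tame basis

**Lemma 7.** The admissible pivots at a tame basis are exactly the joins defined below and the following operations on a token $(C,u,v)$. In the table, $z$ denotes the other end of a nonbasic edge at the indicated vertex. Whenever the stated condition holds, $z$ is a root.

| Name | Type | Condition | Enters | Leaves | Result |
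|---|---|---|---|---|---|
| drop | I | $\ell\in C$ | $s_\ell$ | $y_{\ell u}$ | $(C-\ell,u,v)$ |
| erase | I | $C=\emptyset$ | $s_u$ | $y_{uv}$ | no token |
| step | I | $C=\{\ell\}$, $u\to\ell$ | $s_u$ or $y_{\ell z}$ | $y_{uv}$ | $(\emptyset,\ell,u)$ or $(\{u\},\ell,z)$ |
| step | I | $C=\emptyset$, $u\to v$ | $s_u$ or $y_{vz}$ | $s_v$ | $(\emptyset,v,u)$ or $(\{u\},v,z)$ |
| turn | II | $\ell\in C$, $w_{u\ell}<w_{uv}$ | $s_\ell$ | $y_{uv}$ or $s_v$ | $(C-\ell,u,\ell)$ or $(C-\ell+v,u,\ell)$ |
| turn | II | $w_{uz}<w_{uv}$ | $y_{uz}$ | $y_{uv}$ or $s_v$ | $(C,u,z)$ or $(C+v,u,z)$ |
| split | II | $\ell\in C$, $\ell u$ heavy | $y_{\ell z}$ | $y_{\ell u}$ | $(C-\ell,u,v)$ and $(\emptyset,\ell,z)$ |

A *join* is a pivot of type I on two tokens $(\emptyset,a,\alpha_\tau)$ and $(\emptyset,a',\alpha_\tau)$. The variable $s_{\alpha_\tau}$ leaves, and one of $s_a$, $s_{a'}$, $y_{\alpha_\tau\beta_\tau}$ enters. The result is, respectively, the single token

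$$(\{a'\},\alpha_\tau,a),\qquad(\{a\},\alpha_\tau,a'),\qquad(\{a,a'\},\alpha_\tau,\beta_\tau).$$

*Proof.* For a vertex $x$, let $L_x$ be $b_x$ plus the sum of the nonbasic edge variables at $x$, minus $s_x$ if $x$ is not a root. The rows of the dictionary are

$$y_{\ell u}=-L_\ell,\qquad y_{uv}=\sum_{\ell\in C}L_\ell-L_u,\qquad s_v=L_v+\sum_{(C,u,v)}\Big(\sum_{\ell\in C}L_\ell-L_u\Big), \tag{4}$$

where the last outer sum is over the tokens with root $v$. Put $\pi_v=0$ at every root, and put $\pi_u=w_{uv}$ and $\pi_\ell=w_{\ell u}-w_{uv}$ in each token. The reduced costs are

$$-\pi_x\ \text{ for } s_x,\qquad \pi_x+\pi_z-w_{xz}\ \text{ for } y_{xz}. \tag{5}$$

*Type I.* We find the negative basic values from (1) and (4).

- The value of $y_{\ell u}$ is always negative.
- The value of $y_{uv}$ is negative exactly when $C=\emptyset$, or $C=\{\ell\}$ and $u\to\ell$.
- If $v$ is free, then $s_v$ is positive. If $v$ is the root of exactly one token, then $s_v$ is negative exactly when $C=\emptyset$ and $u\to v$.
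- Suppose $v$ is the root of two tokens. By Lemma 6(a), $v=\alpha_\tau$ and the centres are the exits $a,a'$. If neither token has a leaf, the value is $b_v-b_a-b_{a'}<0$. If, say, $a$ has a leaf $\ell$, then $\ell\to a$ and $v\to a'$. The value is then at least $(b_\ell-b_a)+(b_v-b_{a'})>0$.

The positive coefficients in the negative rows of (4) give exactly the listed entering variables of type I.

We check that $z$ is a root in a step. Let $u'$ be the new centre, so that $u\to u'$ is an edge of the token and $u'z$ enters. The edge $u'z$ is not of kind (i) in Lemma 6(b). Indeed, the only arcs into entries are $\gamma_\tau\to P_\tau$ and $P_\tau\to Q_\tau$, and a token stepping along either has type $\tau$. If $u'z$ is of kind (ii), then $u'\ne\alpha_\tau$ because $\alpha_\tau$ is a source, so $z=\alpha_\tau$ is a root. Otherwise $z$ is free. In a join, $\beta_\tau$ is free by Lemma 6(b). The resulting tokens are therefore as stated.

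*Type II.* A token of place type has only light edges, so $\pi_x<2$ at all its vertices. By (2) and (5), an edge of kind (i) has negative reduced cost. Every other nonbasic edge has an end $z$ that is a root, where $\pi_z=0$. Consequently, the variables with positive reduced cost are exactly:

- $s_\ell$, for a leaf $\ell$ with $w_{\ell u}<w_{uv}$;
- $y_{uz}$, for a centre $u$ with $w_{uz}<w_{uv}$;
- $y_{\ell z}$, for a leaf $\ell$ with $w_{\ell u}>w_{uv}+w_{\ell z}$.

No two heavy edges meet. Hence the entering edges in this list are light, and by (2) the last condition says precisely that $\ell u$ is heavy.

By (4), the first two kinds of column have negative entries exactly in the rows $y_{uv}$ and $s_v$. In these cases $v$ is the root of only one token, by Lemma 6(a) and (3). This gives the turns. The third kind of column has its only negative entry in the row $y_{\ell u}$, which gives the split. ∎

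**Lemma 8.** If a basis is tame for $M$, then every admissible pivot produces a basis that is tame either for $M$ or for a marking obtained from $M$ by one firing.

*Proof.* By Lemma 7 the new basis is shallow, and only the tokens named in the operation change. A join replaces two tokens, each claiming one input of $\tau$, by one token claiming $I(\tau)$. It preserves tameness for $M$. Every other operation acts on a single token $K$.

Suppose that $K$ has place type $p$. It cannot split. An erase removes its claim, and a drop preserves its type. A turn keeps the centre and introduces no heavy edge. By (3), it cannot make any $\alpha_\tau$ a leaf. So a turn also preserves the type.

A step of $K$ follows a light arc $u\to u'$ with $u\in Z_p$. Either $u'$ is a vertex of $Z_p$ other than an entry, or $u'=\alpha_\tau$ with $I(\tau)=\{p\}$. In the first case the new token has no heavy edge and no leaf other than $u$, so its type is $p$. In the second case its type is $\tau$. In both cases its claim is still $\{p\}$.

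Suppose now that $K$ has type $\tau$. Each new centre is a vertex of $K$, and hence lies in the body of $\tau$. Each new token therefore has type $\tau$ or a place type in $I(\tau)\cup O(\tau)$. Only a split produces two tokens. These have centres $P_\tau,Q_\tau$ and no heavy edge, so their types are the two outputs of $\tau$.

There are thus two possibilities. If $K$ disappears, or is replaced by one token whose claim is contained in $I(\tau)$, the basis remains tame for $M$. Otherwise $K$ is replaced by one or two tokens with distinct types in $O(\tau)$. The transition $\tau$ is enabled at $M$, and all other claims lie in $M\setminus I(\tau)$. By (N1), the new basis is tame for $(M\setminus I(\tau))\cup O(\tau)$. ∎

### 3.5. The simulation theorem

We now restore the variable $s'$.

**Theorem 9.** For every proper net and $\varepsilon\in\{0,\varepsilon_0\}$, the distance $\delta(B_0,B^*)$ in $\mathrm{LP}(\varepsilon)$ is finite if and only if $\lambda$ is finite. Moreover, $\delta(B_0,B^*)\ge\lambda$.

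*Proof.* For a reachable marking $M$, let $R(M)$ be the basis not containing $s'$ whose tokens are $(\emptyset,u_p,v_p)$, $p\in M$. It is tame for $M$, and $B_0=R(\{p_0\})$.

Take an admissible sequence from $B_0$ to $B^*$, and suppose that $s_{u^*}$ first leaves at the $k$th pivot. As long as $s_{u^*}$ is basic, the column of $s'$ has reduced cost $-\varepsilon\le0$, and its only nonzero entry is $-1$. Thus $s'$ does not enter during the first $k$ pivots.

By Lemma 8, the basis after these pivots is tame for a marking $M$ reachable in at most $k$ firings. The vertex $u^*$ is not a root, so it belongs to a token. Since it lies on the spine of $p^*$, this token has type $p^*$. Hence $p^*\in M$ and $\lambda\le k$.

Conversely, let $M'$ be obtained from a reachable marking $M$ by firing $\tau$. We show that $R(M')$ is reachable from $R(M)$. All bases on the way are tame by Lemma 8, so Lemma 7 applies throughout.

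If $u\to v$ and $z\ne u$ is a neighbour of $v$, then a step followed by a drop *advances* the token $(\emptyset,u,v)$ to $(\emptyset,v,z)$. Advance each input token of $\tau$ along its spine and leg to $(\emptyset,a,\alpha_\tau)$, where $a$ is the exit of that leg. If there is one input, advance once more. If there are two, make the join in which $y_{\alpha_\tau\beta_\tau}$ enters, and drop both leaves. In either case we obtain $(\emptyset,\alpha_\tau,\beta_\tau)$, which we advance to $(\emptyset,P_\tau,Q_\tau)$.

Let $P^+,Q^+$ be the successors of $P_\tau,Q_\tau$ on their legs. A step gives $(\{P_\tau\},Q_\tau,Q^+)$, and a split then gives

$$(\emptyset,Q_\tau,Q^+)\qquad\text{and}\qquad(\emptyset,P_\tau,P^+).$$

Advancing these tokens along their legs and spines produces $R(M')$.

If $\lambda<\infty$, we therefore reach some $R(M)$ with $p^*\in M$. Erase all tokens except that of $p^*$. Erase this last token with $s'$ entering in place of $s_{u^*}$. The two variables have the same constraint column, so this pivot is also of type I. The resulting basis is $B^*$. ∎

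*Proof of Theorems 1 and 2.* A nondeterministic machine can guess an admissible sequence one pivot at a time, storing only the current basis and a counter bounded by the number of bases. Each dictionary is computable in polynomial time. Since nondeterministic polynomial space equals PSPACE (Savitch, 1970), reachability belongs to PSPACE.

The problem $\mathrm{LP}(\varepsilon)$ is constructed from the net in polynomial time. Its number of variables and the bit length of each coefficient are linear in the number of places and transitions. Lemma 4 and Theorem 9 give the hardness and the exponential bound. By Lemma 5, the instances with $\varepsilon=\varepsilon_0$ satisfy the conditions of Theorem 1, and those with $\varepsilon=0$ satisfy the conditions of Theorem 2. ∎

## 4. CONCLUDING REMARKS

The construction shows how closely the theorem of Fukuda *et al.* (1997) is tied to the unique optimum. If $\varepsilon$ is made slightly negative, then $B^*$ becomes the unique optimal basis. It is reached from $B_0$ in two admissible pivots: erase the token, and exchange $s_{u^*}$ for $s'$. At $\varepsilon=0$ the same basis is still optimal, but its distance may be exponential or infinite.

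The analysis of the pivots uses only conditions (1)–(3). The behaviour in Theorem 1 therefore persists under all sufficiently small changes of $b$ and $w$. It does depend on the zero entries of the constraint matrix, and we do not know whether it can occur when every square submatrix is nonsingular.

Our results do not exclude a polynomial admissible pivot algorithm, since such an algorithm may stop at any optimal basis. They show that the freedom to choose the final basis, as in the theorem of Fukuda and Terlaky (2000), is essential for a polynomial bound, even when there are only two optimal bases and both are reachable.
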